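# A One-Step Complexity Proof for Adaptive Regularization with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the unconstrained problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\ \ f(x), \tag{1}$$

in which $f$ is bounded below and has a Lipschitz continuous gradient. Values of $f$ are exact. The gradient is available only through an oracle that, given $x$ and a tolerance $\omega>0$, returns a vector $g(x,\omega)$ with

$$\|g(x,\omega)-\nabla f(x)\|\le\omega\,\|g(x,\omega)\|. \tag{2}$$

Bonniot de Ruisselet and Orban (2019, Theorem 1) study a regularization method for (1) whose tolerance is at most the reciprocal of its regularization parameter. They give explicit $O(\epsilon^{-2})$ bounds on the number of successful iterations, and of all iterations, needed to reach $\|\nabla f(x)\|\le\epsilon$.

We give a shorter proof of their theorem, with the same hypotheses and constants, integer parts included. The idea is to evaluate the claimed bound at the current iterate and regularization parameter instead of the initial ones. The resulting number is nonnegative, and each iteration lowers it by at least one. It therefore suffices to examine a single iteration, and the usual lemma that counts unsuccessful iterations is not needed.

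Throughout, $\|\cdot\|$ is the Euclidean norm and $\lfloor\cdot\rfloor$ is the integer part.

## 2 Background and Assumptions

### 2.1 Assumptions

**Assumption 1.** *A constant $f_{\rm low}$ satisfies $f_{\rm low}\le f(x)$ for every $x\in\mathbb{R}^n$.*

**Assumption 2.** *The objective belongs to $C^1(\mathbb{R}^n)$.*

**Assumption 3.** *For some $L>0$, the inequality $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ holds for every $x,y\in\mathbb{R}^n$.*

Smoothness enters only through the classical estimate

$$f(x+s)-f(x)-\nabla f(x)^Ts=\int_0^1\big(\nabla f(x+ts)-\nabla f(x)\big)^Ts\,dt\le\tfrac12L\|s\|^2. \tag{3}$$

### 2.2 Background on adaptive regularization

Given an iterate $x_k$, an approximate gradient $g_k$ and a parameter $\sigma_k>0$, the method minimizes the model $f(x_k)+g_k^Ts+\tfrac12\sigma_k\|s\|^2$. The minimizer is $s_k=-g_k/\sigma_k$, for which the linear part of the model predicts the decrease $\|g_k\|^2/\sigma_k=\sigma_k\|s_k\|^2$.

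The analysis of Bonniot de Ruisselet and Orban (2019) follows Birgin, Gardenghi, Martínez, Santos, and Toint (2017). After bounding $\sigma_k$, it combines two counts over the whole run. One sums the decreases of $f$ over the successful iterations. The other multiplies the updates of $\sigma_k$ over the successful and unsuccessful iterations, and solves the resulting inequality for the number of unsuccessful ones. This second count appears in Cartis, Gould, and Toint (2011, Theorem 2.1). It is also used with inexact evaluations by Bellavia, Gurioli, Morini, and Toint (2019), and in recent trust-region analyses such as Sirotenko (2026, Lemma 6).

The work closest to ours in method is that of Curtis and Scheinberg (2020, Section 4), who analyze adaptive methods with exact gradients through a potential that decreases at every iteration. For nonconvex line search, their potential is $\nu(f(x_k)-\inf f)+(1-\nu)\alpha_k\|\nabla f(x_k)\|^2$, where $\alpha_k$ is the step size. It requires a comparison of consecutive gradients and a suitable choice of $\nu$, and yields a bound of a different form. For strongly convex $f$, they propose a potential containing $\log\alpha_k$.

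We borrow their principle of progress at every iteration, which is an instance of the termination argument of Floyd (1967). Accounting for rejected steps through the logarithm of the parameter is also classical; see, e.g., Nesterov (2013). Our contribution is the choice of the complexity bound itself as the potential.

## 3 Complete Algorithm

Algorithm 3.1 restates the method of Bonniot de Ruisselet and Orban (2019).

**Algorithm 3.1** (Regularization with relative gradient errors)

1. Fix $x_0\in\mathbb{R}^n$, $\epsilon>0$, and parameters satisfying
$$0<\sigma_{\min}\le\sigma_0,\qquad 0<\eta_1<\eta_2<1,\qquad 0<\gamma_1<1<\gamma_2<\gamma_3.$$
Start with $k=0$.

2. Pick $\omega_k\in(0,1/\sigma_k]$ and obtain $g_k=g(x_k,\omega_k)$ satisfying (2). If $(1+\omega_k)\|g_k\|\le\epsilon$, stop and return $x_\epsilon=x_k$.

3. Form the trial step $s_k=-g_k/\sigma_k$.

4. Compute
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\sigma_k\|s_k\|^2}. \tag{4}$$
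If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. If not, it is *unsuccessful* and $x_{k+1}=x_k$.

5. Pick any
$$\sigma_{k+1}\in\begin{cases}[\max(\sigma_{\min},\gamma_1\sigma_k),\ \sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\ \gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\ \gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases} \tag{5}$$
Replace $k$ with $k+1$ and return to step 2.

The original listing sends successful iterations back to step 1. We read this as a return to the stopping test, without reinitialization.

An *iteration* is a pass that forms a trial step, so a run that returns $x_K$ has performed $K$ iterations. Each uses one new value of $f$ and one approximate gradient. The only other evaluations are $f(x_0)$ and the approximate gradient in the final test.

By (2), the returned point has the required accuracy:

$$\|\nabla f(x_\epsilon)\|\le(1+\omega_K)\|g_K\|\le\epsilon. \tag{6}$$

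## 4 Convergence and Complexity Analysis

At every iteration, $g_k=-\sigma_ks_k$ and $\omega_k\|g_k\|\le\|s_k\|$. Hence (2) and the failure of the stopping test give, respectively,

$$\|\nabla f(x_k)+\sigma_ks_k\|\le\|s_k\|\qquad\text{and}\qquad\epsilon<(1+\sigma_k)\|s_k\|. \tag{7}$$

In particular, $s_k\ne0$. Neither $g_k$ nor $\omega_k$ plays any further role.

We begin with the standard bound on the regularization parameter (Birgin et al., 2017, Lemma 2.2; Bonniot de Ruisselet and Orban, 2019, Lemma 1), which follows directly from (7).

**Lemma 1.** *Under Assumptions 2 and 3, every parameter generated by Algorithm 3.1 satisfies*

$$\sigma_{\min}\le\sigma_k\le\sigma_{\max}:=\max\left[\sigma_0,\ \frac{\gamma_3(\frac12L+1)}{1-\eta_2}\right].$$

*Proof.* By (4), (3) and (7),

$$(1-\rho_k)\sigma_k\|s_k\|^2\le(\nabla f(x_k)+\sigma_ks_k)^Ts_k+\tfrac12L\|s_k\|^2\le(\tfrac12L+1)\|s_k\|^2.$$

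If $\rho_k<\eta_2$, then $(1-\eta_2)\sigma_k\le\frac12L+1$, and (5) gives $\sigma_k\le\sigma_{k+1}\le\gamma_3\sigma_k\le\sigma_{\max}$. Otherwise, (5) gives $\sigma_{\min}\le\sigma_{k+1}\le\sigma_k$. Thus the parameter never leaves the interval $[\sigma_{\min},\sigma_{\max}]$, which contains $\sigma_0$. □

Both complexity bounds now follow from the effect of one iteration.

**Theorem 1** (Bonniot de Ruisselet and Orban, 2019). *Suppose that Assumptions 1–3 hold, let $\epsilon>0$, and put*

$$\kappa_s=\frac{(1+\sigma_{\max})^2}{\eta_1\sigma_{\min}}.$$

*For any choice of tolerances $\omega_k\in(0,1/\sigma_k]$, Algorithm 3.1 stops at a point $x_\epsilon$ with $\|\nabla f(x_\epsilon)\|\le\epsilon$. The number of successful iterations does not exceed*

$$\left\lfloor\kappa_s\frac{f(x_0)-f_{\rm low}}{\epsilon^2}\right\rfloor, \tag{8}$$

*and the number of all iterations does not exceed*

$$\left\lfloor\kappa_s\frac{f(x_0)-f_{\rm low}}{\epsilon^2}\right\rfloor\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)+\frac{1}{\log\gamma_2}\log\left(\frac{\sigma_{\max}}{\sigma_0}\right). \tag{9}$$

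*Proof.* Write $\theta=|\log\gamma_1|/\log\gamma_2$. Keeping $\kappa_s$ and $\sigma_{\max}$ fixed, evaluate (8) and (9) at $(x_k,\sigma_k)$:

$$\psi_k=\left\lfloor\kappa_s\frac{f(x_k)-f_{\rm low}}{\epsilon^2}\right\rfloor,\qquad \phi_k=(1+\theta)\,\psi_k+\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_k}.$$

Both numbers are nonnegative, by Assumption 1 and Lemma 1.

If iteration $k$ is unsuccessful, then $\psi_{k+1}=\psi_k$ and $\sigma_{k+1}\ge\gamma_2\sigma_k$, so $\phi_{k+1}\le\phi_k-1$.

If it is successful, then (4), (7) and Lemma 1 give

$$f(x_k)-f(x_{k+1})\ge\eta_1\sigma_k\|s_k\|^2\ge\frac{\eta_1\sigma_k}{(1+\sigma_k)^2}\,\epsilon^2\ge\frac{\epsilon^2}{\kappa_s}, \tag{10}$$

so $\psi_{k+1}\le\psi_k-1$. Since $\sigma_{k+1}\ge\gamma_1\sigma_k$, we again obtain $\phi_{k+1}\le\phi_k-(1+\theta)+\theta=\phi_k-1$.

There can therefore be at most $\psi_0$ successful iterations and at most $\phi_0$ iterations in all. These are (8) and (9), and (6) gives the accuracy of $x_\epsilon$. □

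**Remark 1.** The estimates in Lemma 1 and (10) are the usual ones. The simplification lies in passing from them to the theorem. The sets of successful and unsuccessful indices, the product inequality for $\sigma_k$, the counting lemma derived from it and the separate summation of decreases are all replaced by the one-step inequalities for $\psi_k$ and $\phi_k$. In contrast with the line-search potential recalled in Section 2.2, there is no weight to tune, no gradient to estimate at the next iterate, and no variable decrement to bound from below.

**Remark 2.** The value of $\kappa_s$ matters only in the last inequality of (10). The function $\sigma\mapsto(1+\sigma)^2/\sigma=\sigma+2+1/\sigma$ is convex for $\sigma>0$, so its maximum over $[\sigma_{\min},\sigma_{\max}]$ is attained at an endpoint. The same proof therefore gives Theorem 1 with $\kappa_s$ replaced by

$$\frac1{\eta_1}\max\left[\frac{(1+\sigma_{\min})^2}{\sigma_{\min}},\ \frac{(1+\sigma_{\max})^2}{\sigma_{\max}}\right]\le\kappa_s.$$

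For fixed algorithmic parameters, this constant grows linearly as $L\to\infty$, whereas $\kappa_s$ grows quadratically.

## Bibliography

S. Bellavia, G. Gurioli, B. Morini, and Ph. L. Toint. Adaptive regularization algorithms with inexact evaluations for nonconvex optimization. *SIAM Journal on Optimization*, 29(4):2881–2915, 2019. arXiv:1811.03831.

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163(1):359–368, 2017.

T. Bonniot de Ruisselet and D. Orban. Adaptive regularization with inexact gradients. Cahier du GERAD G-2019-00, GERAD, Montréal, 2019.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. *Mathematical Programming*, 130(2):295–319, 2011.

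F. E. Curtis and K. Scheinberg. Adaptive stochastic optimization. arXiv:2001.06699, 2020.

R. W. Floyd. Assigning meanings to programs. In *Mathematical Aspects of Computer Science*, Proceedings of Symposia in Applied Mathematics 19, pages 19–32. American Mathematical Society, 1967.

Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

C. Sirotenko. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.
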